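\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,parskip}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\dirac}{\bm{\delta}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Super-resolution in nonparametric inference for discretely observed periodic jump diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

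\begin{document}
\maketitle

\begin{abstract}
We study uniformly elliptic jump diffusions in arbitrary dimension, observed at a fixed time interval, with unknown drift, diffusion matrix and state-dependent L\'evy measure.
The coefficients are periodic and uniformly smooth in the state, and jumps are bounded and act by diffeomorphisms, but their distribution is arbitrary and their activity may be infinite.
No estimator attains a polynomial rate over this model, even in a weak metric on the coefficients.
We show that positivity of the L\'evy measure removes this obstacle when the true process has finitely many types of jump, or none, and satisfies two explicit conditions that exclude aliasing.
The weak distance from the truth to any member of the model is then at most a constant times the distance between the laws of two consecutive observations.
Consequently the posterior contracts at a polynomial rate under a prior mass condition alone, confidence sets valid over the whole model shrink at rate $n^{-1/2}$, and the absence of jumps can be tested at the optimal separation rate $n^{-1/2}$.
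A diffusion without jumps satisfies the aliasing conditions at all but countably many sampling intervals, and at all of them if it is reversible.
\end{abstract}

\section{Introduction}\label{introduction}

A jump diffusion moves by drift, by Brownian fluctuation and by sudden displacement.
We write $X = (X_t)_{t \geq 0}$ for such a process on $\R^d$, so that
\begin{equation}\label{sde}
dX_t = b(X_t)\,dt + a^{1/2}(X_t)\,dW_t + \int z\,\tilde N(dt, dz), \qquad X_0 = 0,
\end{equation}
where $W$ is a Brownian motion and $\tilde N$ is the jump measure of $X$, compensated by $\nu(X_{t-}, dz)\,dt$.
The kernel $\nu$ will be called the L\'evy measure.
The task is to infer the triple $\theta = (b, a, \nu)$ from $X_\delta, X_{2\delta}, \ldots, X_{n\delta}$, where $\delta > 0$ stays fixed as $n$ grows.
In this regime a jump cannot be recognised by inspecting a single increment.

\citet{KSJ} proved posterior consistency for $(b, \nu)$ when $a$ is the identity, the coefficients are uniformly Lipschitz, and the infinite activity part of $\nu$ is known.
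This extended work on diffusions by \citet{MZ} and \citet{GS}.
The topology in their theorem is that of the transition operator over time $\delta$, so what the posterior is shown to learn is how to predict the next observation.
Whether it learns the coefficients, and how quickly, was left open.

There is a real obstacle to rates.
Even for a L\'evy process, recovering $\nu$ requires undoing a Gaussian convolution, and the minimax rates are logarithmic \citep{NR}.
With state-dependent coefficients one also loses the L\'evy--Khintchine formula, and it is not clear how much data is needed just to tell whether jumps are present.
That question was raised by \citet{AS}, who gave a criterion for scalar processes based on total positivity.
Tests have been developed for $\delta \to 0$ \citep{ASJ} and from the martingale problem \citep{CS}, and \citet{Reiss} found the separation rate $n^{-1/2}$ for L\'evy processes.
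We know of no separation rate at fixed $\delta$ for nonparametric, state-dependent coefficients.
Polynomial estimation rates at fixed $\delta$ are known for models that exclude jumps, notably scalar diffusions \citep{GHR, NS} and multidimensional reversible diffusions with a scalar diffusivity \citep{Nickl, ABJN}.

The main result of this paper, Theorem \ref{stability}, is that the obstacle disappears when the true L\'evy measure has the form
\begin{equation}\label{atomic}
\nu(x, \cdot) = \sum_{k=1}^{\kappa} \lambda_k(x)\, \dirac_{c_k(x)}, \qquad \kappa \geq 0,
\end{equation}
even though the model contains general L\'evy measures.
At such a point the inverse problem is Lipschitz stable against every competitor in the model, in a weak metric on triples.
The jump sizes $c_k$ are unknown functions, which may vanish or cross one another.
We work with smooth, periodic, uniformly elliptic coefficients and bounded, invertible jumps (Definition \ref{model}), and the truth must satisfy two conditions that exclude aliasing (Definition \ref{aliasfree}).
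Under these assumptions we deduce the following.
\begin{enumerate}
\item The posterior contracts around the true coefficients at the rate set by the prior mass of Kullback--Leibler neighbourhoods, with no entropy condition. For a prior built from wavelets and a Dirichlet process, the rate approaches $n^{-1/2}$ as smoothness increases.
\item There are confidence sets with guaranteed coverage over the whole model whose diameter at \eqref{atomic} is $O(n^{-1/2})$.
\item In every dimension, with $b$ and $a$ unknown, jumps can be detected as soon as $\iint |z|^4 \nu(x, dz)\,dx$ exceeds a constant multiple of $n^{-1/2}$, and this rate is optimal.
\end{enumerate}

The proof combines two existing ideas.
The first comes from super-resolution of positive measures, where a nonnegative test function vanishing on the true atoms bounds the mass that any competitor places elsewhere \citep{dCG, SRR}.
The second is to apply Duhamel's formula to a fixed, finite set of eigenfunctions of the true generator, as in \citet{Nickl} and \citet{ABJN}.
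We link them by showing that the required nonnegative test functions can be built from finitely many eigenfunctions, simultaneously for all starting points.
A separate rigidity argument excludes distant processes with the same transition density.

Section \ref{jump_diff} sets up the model and its regularity.
Section \ref{stab_sec} states and proves the stability theorem, and Section \ref{rates} derives its statistical consequences.
Section \ref{prior} verifies the prior mass condition for a family of priors, and Section \ref{discussion} discusses limitations.

\section{Jump diffusions}\label{jump_diff}

Fix $\delta > 0$, a bound $K \geq 2$, and an integer $\kappa \geq 0$.
Set
\begin{equation*}
q := 2\kappa + 4, \qquad r := d + 1, \qquad s := q + r + 1,
\end{equation*}
and fix an integer $m \geq 5s$.
Let $|f|_m$ be the largest of the supremum norms of $f$ and of its weak derivatives of order at most $m$, with operator norms used for matrices and tensors.

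\begin{defn}\label{model}
The parameter space $\Theta$ consists of the triples $\theta = (b, a, \nu)$ in which $\nu(x, \cdot)$ is the restriction to $\R^d \setminus \{0\}$ of
\begin{equation*}
\int \lambda_w(x)\, \dirac_{c_w(x)}\, M(dw).
\end{equation*}
Here $M$ is any $\sigma$-finite measure on a space of marks $w$, the functions $b, a, \lambda_w, c_w$ are $\Z^d$-periodic and measurable in $w$, and
\begin{align}
&a = a^T \geq K^{-1} I, \qquad |a|_m \vee |b|_m \leq K, \label{A1}\\
&\lambda_w \geq 0, \qquad |\lambda_w|_m \vee |c_w|_m \leq K, \qquad \det(I + \nabla c_w) \geq K^{-1}, \label{A2}\\
&\int |c_w|_m^2\, M(dw) \leq K. \label{A3}
\end{align}
\end{defn}

All jumps lie in the ball $B := \{|z| \leq K\}$.
For $f \in C^2(B)$ put
\begin{equation}\label{LK}
\cL_x^\theta f := b(x) \cdot \nabla f(0) + \tfrac12 a(x) : \nabla^2 f(0) + \int \{ f(z) - f(0) - z \cdot \nabla f(0) \}\, \nu(x, dz),
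\end{equation}
so that the generator of \eqref{sde} is $L^\theta f(x) = \cL^\theta_x f(x + \cdot)$.

Our procedures use the observations only modulo a large period.
Let
\begin{equation*}
\ell := \lceil 30 K (1 + \delta) \rceil, \qquad \Omega := \R^d / \ell \Z^d, \qquad Y_i := X_{i\delta} \bmod \ell.
\end{equation*}
Unless stated otherwise, operators act on functions on $\Omega$, and $dx$ is the uniform probability measure.
Jumps are shorter than $\ell/2$, so $X$ is the lift of the process on $\Omega$.
We write $\|\cdot\|_k$ for the norm of the Sobolev space $H^k(\Omega)$, and $\|\cdot\|_{k \to l}$ for the operator norm from $H^k$ to $H^l$.
In particular, $\|\cdot\|_0$ is the $L^2$-norm.
The constant $C$ may change from line to line.

\begin{prop}\label{regularity}
The following hold with constants that are uniform in $\theta \in \Theta$.
\begin{enumerate}
\item $\|L^\theta\|_{k+2 \to k} \leq C$ for $|k| \leq m - 1$, and $L^\theta$ generates a Feller semigroup with
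\begin{equation}\label{smoothing}
\|P^\theta_t\|_{k \to l} \leq C t^{-(l-k)/2}, \qquad 0 < t \leq \delta, \quad 3 - m \leq k \leq l \leq m - 3.
\end{equation}
\item The transition densities satisfy $C^{-1} \leq p^\theta_\delta \leq C$ and $\int p^\theta_t(x, y)\,dx \leq C$ for $t \leq \delta$. There is a unique stationary density, with $\pi^\theta \geq C^{-1}$ and $\|\pi^\theta\|_{m-3} \leq C$.
\item Every sequence in $\Theta$ has a subsequence along which $\|L^{\theta_n} - L'\|_{k+3 \to k} \to 0$ for $|k| \leq m - 2$. The limit $L'$ obeys the bounds in part 1, and $\|P_\delta^{\theta_n} - e^{\delta L'}\|_{4-m \to m-4} \to 0$. It is given by \eqref{LK} for a measurable triple $(b', a', \nu')$ with jumps in $B$ and $|b'| + |a'| + \int |z|^2 \nu'(\cdot, dz) \leq C$.
\end{enumerate}
\end{prop}

\begin{proof}
We drop the superscript $\theta$.
The map $\gamma_w(x) := x + c_w(x)$ is a local diffeomorphism of $\Omega$ of degree one, and hence a diffeomorphism.
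By \eqref{A2}, the chain rule and duality, composition with $\gamma_w$ is uniformly bounded on $H^k$ for $|k| \leq m - 1$.
Let $J_w f := f \circ \gamma_w - f - c_w \cdot \nabla f$, so that $[\partial_j, J_w] f = \partial_j c_w \cdot (\nabla f \circ \gamma_w - \nabla f)$.
If $|c_w|_m \leq 1/2$, then $x \mapsto x + t c_w(x)$ is also a diffeomorphism with uniform bounds for $t \in [0,1]$, and
\begin{align*}
J_w f(x) &= \int_0^1 (1 - t)\, \nabla^2 f(x + t c_w)[c_w, c_w]\,dt, \\
[\partial_j, J_w] f(x) &= \int_0^1 \nabla^2 f(x + t c_w)[\partial_j c_w, c_w]\,dt.
\end{align*}
Whether or not $|c_w|_m \leq 1/2$, both operators therefore have norm at most $C |c_w|_m^2$ from $H^{k+2}$ to $H^k$.
By \eqref{A3}, $L$ and $[\partial_j, L]$ are uniformly bounded between these spaces.

For real, smooth $f$ we have $2 f L f \leq L(f^2) - K^{-1} |\nabla f|^2$.
Also $\int L(f^2) = \int f^2 L^* 1$, and $L^* 1$ is bounded in $H^{m-3} \subset L^\infty$.
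This proves the case $k = 0$ of
\begin{equation}\label{garding}
\re \langle L f, f \rangle_k \leq - C^{-1} \|f\|_{k+1}^2 + C \|f\|_k^2.
\end{equation}
The commutator $[\Delta, L] = \sum_j (\partial_j [\partial_j, L] + [\partial_j, L] \partial_j)$ loses three derivatives.
A telescoping sum then shows that $(1 - \Delta)^{k/2} L (1 - \Delta)^{-k/2} - L$ is bounded from $H^1$ to $L^2$ for even $k$ with $|k| \leq m - 2$, so \eqref{garding} holds for these $k$.
By the theory of coercive forms \citep[Section 3.6]{Tanabe}, $L$ generates an analytic semigroup on $H^{k-1}$, $H^k$ and $H^{k+1}$, with $\|P_t\|_{k-1 \to k} + \|P_t\|_{k \to k+1} \leq C t^{-1/2}$.
Iteration gives \eqref{smoothing}.
Since $L$ satisfies the positive maximum principle and $L1 = 0$, the semigroup is Feller \citep[Theorem 4.2.2]{EK}.

For part 2, \eqref{smoothing} bounds $p_t$ in $C^2(\Omega^2)$ when $t$ is bounded away from zero, and shows that $\int p_t(x, y)\,dx = P_t^* 1(y) = 1 + O(t)$.
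For the lower bound we follow \citet{Nash}.
Choose $t_0 \leq \delta/2$ so that $P_t^* 1 \geq 1/2$ for $t \leq t_0$.
For each $y$ and $t \in [t_0/2, t_0]$, the function $p_t(\cdot, y)$ then exceeds $C_1^{-1}$ on a set of measure at least $C_1^{-1}$.
Let $h_t := \log(p_t(\cdot, y) + \varepsilon)$ and $\bar h_t := \int h_t$.
Convexity of the exponential gives $\partial_t h_t \geq L h_t + |\nabla h_t|^2 / (2K)$, and $\int L h_t = \int (h_t - \bar h_t) L^* 1$.
By the Poincar\'e inequality,
\begin{equation*}
\frac{d \bar h_t}{dt} \geq C^{-1} \|h_t - \bar h_t\|_0^2 - C \geq C^{-1} (-\log C_1 - \bar h_t)_+^2 - C.
\end{equation*}
This Riccati inequality forces $\bar h_{t_0} \geq -C$, whatever the value of $\bar h_{t_0/2}$.
Letting $\varepsilon \to 0$ gives $\int |\log p_{t_0}(x', y)|\,dx' \leq C$, and by Jensen's inequality
\begin{equation*}
\log p_\delta(x, y) \geq \int p_{\delta - t_0}(x, x') \log p_{t_0}(x', y)\,dx' \geq -C.
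\end{equation*}
The claims about $\pi = P_\delta^* \pi$ follow from Doeblin's theorem and \eqref{smoothing}.

For part 3, choose a subsequence along which $L^{\theta_n} f$ converges in $H^{m-2}$ for each trigonometric polynomial $f$.
Part 1 and compactness of Sobolev embeddings give convergence in norm.
The bound on $L$ and \eqref{garding} pass to the limit, and hence so does \eqref{smoothing}.
Duhamel's formula gives $P_\delta^{\theta_n} f \to e^{\delta L'} f$ for smooth $f$, and \eqref{smoothing} again upgrades this to norm convergence.
For fixed $x$, take a further subsequence along which $b_n(x)$ and $a_n(x) + \int z z^T \nu_n(x, dz)$ converge and $|z|^2 \nu_n(x, dz)$ converges weakly.
A second order Taylor expansion shows that the limit of $\cL_x^{\theta_n}$ has the form \eqref{LK}.
Its triple is recovered from the functional by countable limits, and so is measurable in $x$.
\end{proof}

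\section{Stability for discrete observations}\label{stab_sec}

We need one distance between coefficients, and one between the laws of observations.

\begin{defn}
For $\theta, \vartheta \in \Theta$ let
\begin{equation*}
\rho(\theta, \vartheta) := \sup \left\{ \int_\Omega (\cL^\theta_x - \cL^\vartheta_x) G(x, \cdot)\,dx : \|G\|_{C^s(\Omega \times B)} \leq 1 \right\}.
\end{equation*}
Let $\mu^\theta(x, y) := \pi^\theta(x) p^\theta_\delta(x, y)$ be the stationary density of two consecutive observations, and let $D(\theta, \vartheta) := \|\mu^\theta - \mu^\vartheta\|_{\mathbb{H}}$, where $\mathbb{H} := H^{-r}(\Omega^2)$.
\end{defn}

\begin{rmk}\label{meaning}
The function $\rho$ is a bounded metric on triples.
It controls $\iint G(x, z)\, \nu(x, dz)\,dx$ for every $G \in C^s$ that is $O(|z|^3)$.
It also controls smooth averages of the drift and of the total covariance $\bar a := a + \int z z^T \nu(\cdot, dz)$.
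Convolution with a kernel of order $m$ and bandwidth $h$ bounds the uniform error in these two functions by $C(h^{-s-d} \rho + h^m)$, so that
\begin{equation}\label{supnorm}
\|b^\theta - b^\vartheta\|_\infty + \|\bar a^\theta - \bar a^\vartheta\|_\infty \leq C \rho(\theta, \vartheta)^{m/(m+s+d)}.
\end{equation}
It is $\bar a$ rather than $a$ that appears because very small jumps can imitate Brownian motion within $\Theta$.
\end{rmk}

\begin{rmk}\label{illposed}
No estimator converges in $\rho$ at a polynomial rate uniformly on $\Theta$, for the usual deconvolution reason \citep[cf.][]{NR}.
Take $b = 0$, $a = I$, and a smooth, even probability density $\phi$ supported in the unit ball.
Compare the L\'evy densities $\phi$ and $\phi + \phi_\xi$, where $\phi_\xi(z) := \phi(z) \cos(\xi \cdot z)$.
The choice $G = \cos(\xi \cdot z)$ shows that $\rho \geq C^{-1} |\xi|^{-s}$ for large $\xi$.
By Duhamel's formula, the two laws of $X_\delta$ differ in total variation by at most $\delta (\|N(0, \delta I) * \phi_\xi\|_{L^1} + |\int \phi_\xi|)$, which decays faster than every power of $|\xi|$.
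If $|\xi|$ is any positive power of $n$, then $n$ observations cannot separate the two processes.
\end{rmk}

Let $\Theta_\kappa \subset \Theta$ be the set of parameters for which $M$ is counting measure on $\{1, \ldots, \kappa\}$, so that \eqref{atomic} holds.
It is compact under uniform convergence of $(b, a, \lambda_1, c_1, \ldots, \lambda_\kappa, c_\kappa)$, and neighbourhoods in $\Theta_\kappa$ refer to that topology.
The set $\Theta_0$ consists of the diffusions without jumps.
We say that the $k$th jump is \emph{isometric at $x$} if
\begin{equation*}
\Sigma_k(x) := a(\gamma_k(x)) - \nabla \gamma_k(x)\, a(x)\, \nabla \gamma_k(x)^T = 0, \qquad \text{where } \gamma_k(x) := x + c_k(x).
\end{equation*}

\begin{defn}\label{aliasfree}
A parameter $\theta_0 \in \Theta_\kappa$ is \emph{alias-free} if
\begin{enumerate}
\item[(R1)] no two eigenvalues of $L^{\theta_0}$ on $\Omega$ differ by a nonzero integer multiple of $2\pi i / \delta$, and
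\item[(R2)] $\delta \sum_k \lambda_k(x) \mathbf{1}\{\Sigma_k(x) = 0\} \leq 1/15$ for almost every $x$.
\end{enumerate}
\end{defn}

Condition (R1) is the classical non-resonance condition \citep{Phillips}.
The spectrum is countable and $\ell$ is an integer, so for a given process (R1) fails for at most countably many $\delta$.
It never fails if the process on $\Omega$ is reversible, because the spectrum is then real.
Condition (R2) is empty when there are no jumps, and also when each $\Sigma_k$ is nonzero almost everywhere.
It does restrict the intensity of jumps of constant size when $a$ is constant.

\begin{thm}\label{stability}
Let $\theta_0 \in \Theta_\kappa$ be alias-free.
There are a neighbourhood $\cU$ of $\theta_0$ in $\Theta_\kappa$ and a constant $C$ such that
\begin{equation*}
\rho(\theta, \vartheta) \leq C\, D(\theta, \vartheta) \qquad \text{for all } \vartheta \in \cU \text{ and all } \theta \in \Theta.
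\end{equation*}
\end{thm}

The proof rests on two properties.
\begin{enumerate}
\item If the transition operator of $\theta$ is close to that of $\theta_0$, then so is its generator, though at no particular rate.
\item The difference $L^\theta - L^\vartheta$ is controlled by its action on finitely many generalised eigenfunctions of $L^\vartheta$.
\end{enumerate}
Lemma \ref{identification} gives the first, and Lemma \ref{certificate} supplies the test functions for the second.
Both use the following standard spectral facts.

\begin{lem}\label{spectral}
Let $L$ be the generator of $\theta_0 \in \Theta_\kappa$.
Its spectrum consists of eigenvalues $\zeta_j$, listed with their finite algebraic multiplicities.
The span $\cD$ of its generalised eigenfunctions is a dense subspace of $H^{m-3}$.
Moreover $\re \zeta_j \leq 0$,
\begin{equation*}
|\im \zeta_j|^2 \leq C (1 + |\re \zeta_j|), \qquad \sum_j e^{t \re \zeta_j} \leq C t^{-d} \quad (t \leq \delta),
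\end{equation*}
and an eigenfunction for $\zeta_j$ satisfies $\|f\|_2 \leq C (1 + |\zeta_j|) \|f\|_0$.
\end{lem}

\begin{proof}
We have $L = \frac12 \nabla \cdot a \nabla + L_1$, where $L_1$ loses at most one derivative.
Keldysh's theorem \citep[Theorem V.10.1]{GK} states that a relatively compact perturbation of a self-adjoint operator with resolvent in a Schatten class has discrete spectrum and complete generalised eigenfunctions.
Thus $\cD$ is dense in $L^2$.
Density in $H^{m-3}$ follows from $P_t \cD = \cD$, \eqref{smoothing} and strong continuity.
The real parts are nonpositive because $P_t$ is Markov.
For an eigenfunction with $\|f\|_0 = 1$ we have $\zeta_j = -\frac12 \int a[\nabla f, \nabla \bar f] + O(\|f\|_1)$, which gives the bound on $\im \zeta_j$.
The bound on $\|f\|_2$ is elliptic regularity.
Finally, Schur's inequality bounds the sum by the squared Hilbert--Schmidt norm of $P_{t/2}$, which is at most $C \|P_{t/2}\|_{0 \to d}^2$.
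\end{proof}

\begin{lem}\label{identification}
Let $\theta_0 \in \Theta_\kappa$ be alias-free.
If $\theta_n \in \Theta$ and $\|P_\delta^{\theta_n} - P_\delta^{\theta_0}\|_{r \to -r} \to 0$, then $\|L^{\theta_n} - L^{\theta_0}\|_{3 \to 0} \to 0$.
\end{lem}

\begin{proof}
Write $L$, $P_t$ and $(b, a, \nu)$ for the objects attached to $\theta_0$.
Let $L'$ be a subsequential limit as in Proposition \ref{regularity}, so that $e^{\delta L'} = P_\delta$.
We must show that $A := L' - L$ vanishes.

By (R1), each generalised eigenspace of $L$ is a full generalised eigenspace of $P_\delta$.
It is therefore invariant under $L'$, which commutes with $P_\delta$.
On the space belonging to $\zeta$ we have $L = \zeta + \delta^{-1} \log(e^{-\delta \zeta} P_\delta)$, which is a polynomial in $P_\delta$.
Hence
\begin{equation}\label{commute}
AL = LA \quad \text{and} \quad e^{\delta A} = I \quad \text{on } \cD.
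\end{equation}
In particular $A$ is diagonalisable on each of these spaces, with purely imaginary eigenvalues $i \sigma_j$.
Applying $A$ to a common eigenfunction of $A$ and $L$ gives $|\sigma_j| \leq C (1 + |\zeta_j|)$.

\emph{Step 1: $a' = a$ almost everywhere.}
The operator $A P_t$ is Hilbert--Schmidt, and we compute the trace of its square in two ways.
First, orthonormalising the generalised eigenspaces one after another gives
\begin{equation*}
\tr (A P_t)^2 = - \sum_j \sigma_j^2\, e^{2 t \re \zeta_j} \cos(2 t \im \zeta_j).
\end{equation*}
For small $t$, Lemma \ref{spectral} shows that the cosine can be negative only when $\re \zeta_j \leq -C^{-1} t^{-2}$, and that these terms contribute $O(t^{-4-d} e^{-1/(Ct)})$.
Thus
\begin{equation}\label{negative}
\limsup_{t \to 0} \tr (A P_t)^2 \leq 0.
\end{equation}

Second, we use the Fourier basis $e_\xi(x) := e^{i \xi \cdot x}$, $\xi \in (2\pi/\ell) \Z^d$.
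Let $t \to 0$ and $\sqrt t\, \xi \to \eta \in \R^d$, and set $Z_\eta := -\frac12 (a' - a)[\eta, \eta]\, e^{-a[\eta, \eta]/2}$.
We claim that
\begin{equation}\label{wkb}
\| t A P_t (g e_\xi) - Z_\eta\, g e_\xi \|_0 \to 0 \qquad \text{for every } g \in L^2.
\end{equation}
As $\|t A P_t\|_{0 \to 0} \leq C$, we may take $g$ smooth.
The function $v_\tau := g e^{-\tau a[\xi, \xi]/2} e_\xi$ satisfies $\|(\partial_\tau - L) v_\tau\|_2 \leq C t^{-3/2}$ for $\tau \leq t$, because the terms of second order in $\xi$ cancel.
Hence $t \|A (P_t(g e_\xi) - v_t)\|_0 \leq C \sqrt t$.
In $t A v_t(x)$ the drift term is $O(\sqrt t)$ and the integrand of the jump term is $O(|z|^2 \wedge \sqrt t |z|)$.
So $e_{-\xi}\, t A v_t \to Z_\eta$ boundedly and pointwise, which proves \eqref{wkb}.

Using \eqref{wkb} twice gives $\langle (t A P_t)^2 e_\xi, e_\xi \rangle_0 \to \int Z_\eta^2\,dx$.
By \eqref{smoothing}, these inner products are bounded by $C (1 + \sqrt t |\xi|)^{-d-1}$.
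Dominated convergence of the Riemann sum over $\xi$ yields
\begin{equation*}
t^{2 + d/2} \tr (A P_t)^2 \to \Big( \frac{\ell}{2\pi} \Big)^d \int_{\R^d} \int_\Omega Z_\eta(x)^2\,dx\,d\eta.
\end{equation*}
By \eqref{negative} the integral is zero, so $a' = a$ almost everywhere.

\emph{Step 2: only isometric jumps can lose mass.}
For a function $G(x, y)$ on $\Omega^2$, let $\langle A, G \rangle := \int (A_y G)(x, x)\,dx$, where the subscript names the variable acted on.
By \eqref{commute} and density, $\langle A, L_y G - L_x^* G \rangle = 0$ for trigonometric polynomials $G$, and hence for all $G \in C^4(\Omega^2)$.
Fix $k$, a smooth $\chi$ with compact support in $\{c_k \neq 0\}$, and $\psi \in C_c^\infty(\R^d)$.
For small $h$ take
\begin{equation*}
G_h(x, y) := h^2 \chi(x)\, \psi\big( (y - \gamma_k(x)) / h \big).
\end{equation*}
Split $L$ into a differential operator and the operator $f \mapsto \sum_j \lambda_j\, f \circ \gamma_j$, and split $L_y G_h - L_x^* G_h = G_h^1 + G_h^2$ accordingly.
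The function $G_h^2$ is bounded in $C^2$ and is $O(h)$ in $C^1$, so $\langle A, G_h^2 \rangle \to 0$ by Step 1 and dominated convergence.
The function $G_h^1$ is supported within $O(h)$ of the graph of $\gamma_k$, at a positive distance from the diagonal, and
\begin{equation*}
G_h^1(x, y) = \tfrac12 \chi(x)\, \Sigma_k(x) : \nabla^2 \psi\big( (y - \gamma_k(x)) / h \big) + O(h).
\end{equation*}
Letting $h \to 0$ gives
\begin{equation*}
\int \chi(x)\, \big( \Sigma_k(x) : \nabla^2 \psi(0) \big)\, (\nu' - \nu)(x, \{c_k(x)\})\,dx = 0.
\end{equation*}
Thus $\nu'$ and $\nu$ give equal mass to $c_k(x)$ at almost every $x$ where $c_k(x) \neq 0$ and $\Sigma_k(x) \neq 0$.
The negative part of $(\nu' - \nu)(x, \cdot)$ is carried by the points $c_k(x)$.
By (R2), its mass is at most $\Lambda := 1/(15\delta)$ for almost every $x$.

\emph{Step 3: $A$ generates a group of small norm.}
Let $f \in \cD$ be real, with $f(x_0) = \|f\|_\infty$.
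Choose $x_n \to x_0$ at which the conclusions of Steps 1 and 2 hold, and let $f_n := f(\cdot + x_0 - x_n)$.
Then $A f_n(x_n) \leq 2 \Lambda \|f\|_\infty$, and in the limit $A f(x_0) \leq 2 \Lambda \|f\|_\infty$.
So $A - 2\Lambda$ is dissipative for the supremum norm, and $\|e^{tA} f\|_\infty \leq e^{2 \Lambda t} \|f\|_\infty$ for real $f \in \cD$ and $t \geq 0$.
By \eqref{commute}, $e^{tA}$ extends to a strongly continuous, $\delta$-periodic group $U_t$ on $C(\Omega)$, with $U_t 1 = 1$ and $\|U_t\| \leq e^{2/15} < 8/7$.

\emph{Step 4: the group is trivial.}
We extract a flow from $U_t$, using the idea of \citet{Amir} and \citet{Cambern}.
View $U_t$ as a kernel of signed measures, normed by total variation.
Each $U_t(x, \cdot)$ has total mass one and negative mass at most $1/14$.
Since $\int U_t(x, dy)\, U_{-t}(y, \{x\}) = 1$, there is a point $y =: \varphi_t(x)$ with $U_{-t}(y, \{x\}) \geq 6/7$.
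Then $\|U_{-t}(y, \cdot) - \dirac_x\| \leq 3/7$, and composing with $U_t$ gives
\begin{equation}\label{neardirac}
\|U_t(x, \cdot) - \dirac_{\varphi_t(x)}\| \leq 1/2.
\end{equation}
Distinct point masses are at distance $2$, so \eqref{neardirac} determines $\varphi_t(x)$.
Weak lower semicontinuity of the norm then shows that $\varphi$ is jointly continuous.
The point masses at $\varphi_{t+\tau}(x)$ and $\varphi_\tau(\varphi_t(x))$ are within $\frac12 + \frac47 + \frac12 < 2$ of each other, so $\varphi$ is a $\delta$-periodic flow.

Fix $x$ and a coordinate $j$, and let $f(y) := \cos(2\pi (y_j - x_j)/\ell)$.
Definition \ref{model} gives $\|L^\theta f\|_\infty \leq 4\pi K/\ell$ on $\Theta$, so $\|A f\|_\infty \leq 8\pi K/\ell$.
Hence $\|U_t f - f\|_\infty \leq \frac87 \cdot 8 \pi K \delta/\ell < 1$, and $f(\varphi_t(x)) > -1$ by \eqref{neardirac}.
Every orbit therefore stays in the open cube of side $\ell$ centred at its starting point.
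It follows that $\varphi$ lifts to a $\delta$-periodic flow on $\R^d / N \ell \Z^d$ for every $N$, with orbits of diameter at most $\ell \sqrt d$.
Newman's theorem \citep{Newman, Dress} states that on a fixed compact, connected manifold, a homeomorphism of finite order whose orbits are all small enough is the identity.
Rescaling by $1/N$ shows that $\varphi_t$ is the identity for rational $t/\delta$, and hence for all $t$.

Now \eqref{neardirac} gives $|e^{i \sigma_j t} - 1| \leq 1/2$ for all $t$, so every $\sigma_j$ is zero.
Thus $A = 0$ on $\cD$, and $L' = L$.
\end{proof}

For $\vartheta \in \Theta_\kappa$ with jump sizes $c_k$, define
\begin{equation*}
\omega_x(z) := |z|^4 \prod_{k=1}^\kappa |z - c_k(x)|^2.
\end{equation*}
The next lemma imitates this polynomial with eigenfunctions.
Operators act on vector-valued functions componentwise.

\begin{lem}\label{certificate}
Let $\theta_0 \in \Theta_\kappa$ satisfy (R1).
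There are a neighbourhood $\cU$ of $\theta_0$ and constants $N, C$ with the following property.
For each $\vartheta \in \cU$ there are $\Phi : \Omega \to \R^N$ and a real matrix $\Gamma$ such that $L^\vartheta \Phi = \Gamma \Phi$, $\|\Phi\|_{m-3} + |\Gamma| \leq C$, and:
\begin{enumerate}
\item There is $g : \Omega \to \R^N$ with $\|g\|_{r+2} \leq C$ and
\begin{equation*}
\omega_x(z) \leq g(x) \cdot \Phi(x + z) \leq C \omega_x(z) \qquad \text{on } \Omega \times B.
\end{equation*}
\item For each $G \in C^s(\Omega \times B)$ there is $g_G : \Omega \to \R^N$ with $\|g_G\|_\infty \leq C \|G\|_{C^q}$, $\|g_G\|_{r+2} \leq C \|G\|_{C^s}$, and
\begin{equation*}
|G(x, z) - g_G(x) \cdot \Phi(x + z)| \leq C \|G\|_{C^q}\, \omega_x(z) \qquad \text{on } \Omega \times B.
\end{equation*}
\item The operator $T u := \int_0^\delta e^{(\delta - t)\Gamma} P_t^\vartheta u\,dt$ satisfies $\|u\|_{-r-2} \leq C \|T u\|_{-r}$ for all $u \in L^2(\Omega; \R^N)$.
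\end{enumerate}
\end{lem}

\begin{proof}
We use the polynomial interpolation of \citet{Kergin}, which tolerates colliding nodes.
Given $x$, let $z_0, \ldots, z_{q-1}$ list the origin four times and each $c_k(x)$ twice.
Write $\int_{[z_0, \ldots, z_i]} f$ for the integral of $f(z_0 + \sum_{j=1}^i t_j (z_j - z_0))$ over the simplex $\{t_j \geq 0, \sum_j t_j \leq 1\}$.
For $f \in C^q(B)$, the formulae of \citet{Micchelli} for the interpolant and its error are
\begin{align}
\cK_x f(z) &= \sum_{i=0}^{q-1} \Big( \int_{[z_0, \ldots, z_i]} \nabla^i f \Big) [z - z_0, \ldots, z - z_{i-1}], \label{kergin}\\
f(z) - \cK_x f(z) &= \Big( \int_{[z_0, \ldots, z_{q-1}, z]} \nabla^q f \Big) [z - z_0, \ldots, z - z_{q-1}]. \label{remainder}
\end{align}
Thus $\cK_x$ is a bounded projection onto the space $\mathcal{P}_{q-1}$ of polynomials of degree at most $q - 1$, and $|f - \cK_x f| \leq C \|f\|_{C^q}\, \omega_x$.
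By \eqref{remainder}, $\cK_x$ annihilates $\prod_i v \cdot (z - z_i)$ for each vector $v$.
It therefore annihilates
\begin{equation*}
S_x(z) := \int_{|v| = 1} (v \cdot z)^4 \prod_{k=1}^\kappa \big( v \cdot (z - c_k(x)) \big)^2\,dv \in \mathcal{P}_q.
\end{equation*}
The integral of $\prod_i (v \cdot v_i)^2$ over $|v| = 1$ is positive and continuous in the unit vectors $v_i$, so $C^{-1} \omega_x \leq S_x \leq C \omega_x$.
So far all constants depend only on $d$, $\kappa$ and $K$.

Next we choose $\Phi$.
Let $\varepsilon > 0$.
Each monomial on $B$ extends smoothly to $\Omega$, and so can be approximated in $C^q(B)$ by a trigonometric polynomial.
Evaluated at $z = y - x$, the latter is a finite sum of products of smooth functions of $x$ and of $y$.
By Lemma \ref{spectral}, the functions of $y$ can be approximated in $C^q$ by real elements of $\cD$.
Choose $\tau > 0$, not the modulus of an eigenvalue of $P_\delta^{\theta_0}$, so small that these finitely many elements lie in the spectral subspace for the eigenvalues of modulus greater than $\tau$.
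Let the components of $\Phi_0$ be a real basis of that subspace.

By part 3 of Proposition \ref{regularity}, $L^\vartheta$ and $P_\delta^\vartheta$ are continuous in $\vartheta \in \Theta_\kappa$ for the norms given there.
Hence the spectral projection $R$ of $P_\delta^\vartheta$ for the eigenvalues of modulus greater than $\tau$ is continuous near $\theta_0$.
Put $\Phi := R \Phi_0$.
For $\vartheta$ near $\theta_0$ this is a basis of the range of $R$, so $L^\vartheta \Phi = \Gamma \Phi$ for a matrix $\Gamma$.
Both $\Phi \in H^{m-4}$ and $\Gamma$ are continuous in $\vartheta$, and $\Phi = e^{-\delta \Gamma} P_\delta^\vartheta \Phi$ is bounded in $H^{m-3}$.
We have thus found linear maps $h(x) : \mathcal{P}_q \to \R^N$, smooth in $x$ and independent of $\vartheta$, such that $I_x p := (h(x) p) \cdot \Phi(x + \cdot)$ satisfies
\begin{equation*}
\|I_x p - p\|_{C^q(B)} \leq \varepsilon \|p\|_{C^q(B)}
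\end{equation*}
for all $p \in \mathcal{P}_q$, all $x$, and all $\vartheta$ near $\theta_0$.

For small $\varepsilon$, the restriction $N_x$ of $\cK_x I_x$ to $\mathcal{P}_{q-1}$ is within $1/2$ of the identity.
Let $\cT_x := I_x N_x^{-1} \cK_x$.
Then $\cK_x (f - \cT_x f) = 0$, so
\begin{equation}\label{interp}
|f - \cT_x f| \leq C \|f\|_{C^q}\, \omega_x,
\end{equation}
with $C$ independent of $\varepsilon$.
Let $F_x := (1 - \cT_x) I_x S_x$.
Since $\cT_x S_x = 0$, we have $F_x - S_x = (1 - \cT_x)(I_x S_x - S_x)$, and \eqref{interp} gives $|F_x - S_x| \leq C \varepsilon\, \omega_x$.
Fix $\varepsilon$ so small that $S_x/2 \leq F_x \leq 2 S_x$.
Parts 1 and 2 now hold with
\begin{equation*}
g(x) := C h(x) (S_x - N_x^{-1} \cK_x I_x S_x), \qquad g_G(x) := h(x) N_x^{-1} \cK_x G(x, \cdot).
\end{equation*}
The bounds on their $r + 2$ derivatives follow because \eqref{kergin} involves $q - 1$ derivatives, $s = (q - 1) + (r + 2)$, and $\Phi$ and the $c_k$ are bounded in $C^s$.

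For part 3, note that $T$ commutes with $R$.
On the range of $R$ it is a matrix, continuous in $\vartheta$, with eigenvalues $\int_0^\delta e^{(\delta - t)\zeta + t \zeta'} dt$, where $\zeta$ and $\zeta'$ are eigenvalues of $\Gamma$.
These are nonzero at $\theta_0$ by (R1), so the inverse is bounded near $\theta_0$.
On the kernel of $R$ we use the identity
\begin{equation*}
(L^\vartheta - \Gamma)(1 - R) T u = \big( P_\delta^\vartheta (1 - R) - e^{\delta \Gamma} \big) (1 - R) u.
\end{equation*}
The two operators in the large bracket commute.
The first has spectral radius below $\tau$, and all eigenvalues of the second have modulus above $\tau$.
Their difference is therefore invertible on $H^{-r-2}$, uniformly near $\theta_0$.
As $\|L^\vartheta - \Gamma\|_{-r \to -r-2} \leq C$, part 3 follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{stability}]
Write $D := D(\theta, \vartheta)$.
For $f, h \in H^r$,
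\begin{equation*}
\int h\, (P_\delta^\theta f - P_\delta^\vartheta f)\, \pi^\vartheta = \iint h(x) f(y)\, (\mu^\theta - \mu^\vartheta) - \int h\, (P_\delta^\theta f)\, (\pi^\theta - \pi^\vartheta).
\end{equation*}
The space $H^r$ is an algebra and $\pi^\theta$ is a marginal of $\mu^\theta$, so both terms are at most $C D \|h\|_r \|f\|_r$ in modulus.
Since $1/\pi^\vartheta$ is bounded in $H^r$,
\begin{equation}\label{operator}
\|P_\delta^\theta - P_\delta^\vartheta\|_{r \to -r} \leq C D.
\end{equation}

Take $\vartheta$, $\Phi$ and $\Gamma$ as in Lemma \ref{certificate}, and set $A := L^\theta - L^\vartheta$, $A_x := \cL_x^\theta - \cL_x^\vartheta$ and $u := A \Phi$.
If $f \in C^2(B)$ and $|f| \leq C \omega_x$, then $f$ vanishes at the points $c_k(x)$, and $f$, $\nabla f$ and $\nabla^2 f$ vanish at the origin.
For such $f$ we have $A_x f = \int f(z)\, \nu^\theta(x, dz)$.
Because $\nu^\theta$ is a \emph{positive} measure, part 1 of Lemma \ref{certificate} gives
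\begin{equation*}
0 \leq \int \omega_x(z)\, \nu^\theta(x, dz) \leq g(x) \cdot u(x).
\end{equation*}
Part 2 then gives
\begin{equation}\label{key}
|A_x G(x, \cdot) - g_G(x) \cdot u(x)| \leq C \|G\|_{C^q}\; g(x) \cdot u(x).
\end{equation}
The right-hand side is linear in $u$, so integrating over $x$ yields
\begin{equation}\label{rho_u}
\rho(\theta, \vartheta) \leq C \|u\|_{-r-2}.
\end{equation}
Taking instead $G(x, z) = f(x + z)$ in \eqref{key} yields
\begin{equation}\label{A_u}
\|A f\|_0 \leq C \|f\|_{q+d}\, \|u\|_0 \qquad \text{for } f \in C^s(\Omega).
\end{equation}

It remains to bound $u$.
Differentiating $e^{(\delta - t)\Gamma} P_t^\theta \Phi$ in $t$, and then applying Duhamel's formula to $P_t^\theta - P_t^\vartheta$, we obtain
\begin{equation*}
(P_\delta^\theta - P_\delta^\vartheta) \Phi = \int_0^\delta e^{(\delta - t)\Gamma} P_t^\theta u\,dt = T u + \int_0^\delta \int_0^t e^{(\delta - t)\Gamma} P_{t-\tau}^\theta A P_\tau^\vartheta u\,d\tau\,dt.
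\end{equation*}
Part 3 of Lemma \ref{certificate}, \eqref{operator} and \eqref{A_u} now give
\begin{equation*}
\|u\|_{-r-2} \leq C D + C \|u\|_0 \|u\|_{q+d}.
\end{equation*}
We know that $\|u\|_{m-5} \leq C$.
By interpolation, the last product is at most a constant times $\|u\|_{-r-2}$ raised to the power $2 - (q + 3d + 6)/(m + d - 2)$.
This power is at least $3/2$ because $m \geq 5s$.
Hence
\begin{equation}\label{absorb}
\|u\|_{-r-2} \leq C_2 D + C_2 \|u\|_{-r-2}^{3/2}.
\end{equation}

If $\vartheta_n \to \theta_0$ and $D(\theta_n, \vartheta_n) \to 0$, then \eqref{operator} and Lemma \ref{identification} show that $L^{\theta_n}$ and $L^{\vartheta_n}$ both converge to $L^{\theta_0}$.
The corresponding functions $u_n$ then tend to zero in $L^2$.
After shrinking $\cU$, there is thus a $D_0 > 0$ such that $C_2 \|u\|_{-r-2}^{1/2} \leq 1/2$ whenever $\vartheta \in \cU$ and $D \leq D_0$.
In that case \eqref{absorb} and \eqref{rho_u} prove the claim.
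For $D > D_0$ it holds because $\rho$ is bounded.
\end{proof}

\section{Rates for discrete observations}\label{rates}

The distance $D$ is weak enough for the empirical measure $\hat\mu_n := n^{-1} \sum_{i=1}^n \dirac_{(Y_{i-1}, Y_i)}$ to converge at the parametric rate.

\begin{lem}\label{concentration}
For all $\theta \in \Theta$, $n \geq 1$ and $t > 0$, we have $\Prb^\theta( \|\hat\mu_n - \mu^\theta\|_{\mathbb{H}} > t ) \leq C e^{-n t^2 / C}$.
\end{lem}

\begin{proof}
Since $r > d$, the function $\chi(x, y) := \dirac_{(x, y)} - \mu^\theta$ is bounded in $\mathbb{H}$.
By the lower bound on $p_\delta^\theta$, so is $\bar\chi(x) := \sum_{i \geq 1} \E^\theta[ \chi(Y_{i-1}, Y_i) \mid Y_0 = x ]$, uniformly in $\theta$.
The variables $\chi(Y_{i-1}, Y_i) + \bar\chi(Y_i) - \bar\chi(Y_{i-1})$ are bounded martingale differences with sum $n (\hat\mu_n - \mu^\theta) + O(1)$.
The Azuma--Hoeffding inequality in Hilbert space \citep[Theorem 3.5]{Pinelis} completes the proof.
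\end{proof}

Let $\Pi$ be a Borel prior on $(\Theta, \rho)$.
The density $p_\delta^\theta$ is continuous in $\theta$ by Proposition \ref{regularity}, and the posterior is
\begin{equation*}
\Pi(d\theta \mid Y_{0:n}) \propto \prod_{i=1}^n p_\delta^\theta(Y_{i-1}, Y_i)\, \Pi(d\theta).
\end{equation*}
Define
\begin{equation*}
\KL(\theta_0, \theta) := \sup_{x \in \Omega} \int p_\delta^{\theta_0}(x, y) \log \frac{p_\delta^{\theta_0}(x, y)}{p_\delta^\theta(x, y)}\,dy.
\end{equation*}

\begin{thm}\label{contraction}
Let $\theta_0 \in \Theta_\kappa$ be alias-free.
Suppose that $n \varepsilon_n^2 \geq 1$ and
\begin{equation}\label{mass}
\Pi( \theta : \KL(\theta_0, \theta) \leq \varepsilon_n^2 ) \geq e^{-n \varepsilon_n^2}
\end{equation}
for all large $n$.
Then for every $M_n \to \infty$,
\begin{equation*}
\Pi( \theta : \rho(\theta, \theta_0) > M_n \varepsilon_n \mid Y_{0:n} ) \to 0 \qquad \text{in } \Prb^{\theta_0}\text{-probability.}
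\end{equation*}
In particular, $b$ and $\bar a$ contract in the supremum norm at rate $(M_n \varepsilon_n)^{m/(m+s+d)}$.
\end{thm}

\begin{proof}
We use the testing argument of \citet{GGV}, with a test built from a concentration inequality as in \citet{GN}.
Let $\Lambda_n(\theta)$ be the likelihood ratio of $\theta$ to $\theta_0$, and let $\Pi'$ be the prior conditioned on the set in \eqref{mass}.
On that set $\E^{\theta_0} (-\log \Lambda_n)_+ \leq n \varepsilon_n^2 + 1$.
Applying Markov's inequality to $\int (-\log \Lambda_n)_+\,d\Pi'$, and then Jensen's inequality, gives
\begin{equation*}
\int \Lambda_n\,d\Pi \geq e^{-(1 + M_n) n \varepsilon_n^2}
\end{equation*}
with probability at least $1 - 2/M_n$.

Let $C_3$ be the constant of Theorem \ref{stability}, and let $E_n$ be the event that $\|\hat\mu_n - \mu^{\theta_0}\|_{\mathbb{H}} \leq M_n \varepsilon_n / (2 C_3)$.
Lemma \ref{concentration} gives $\Prb^{\theta_0}(E_n) \to 1$.
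If $\rho(\theta, \theta_0) > M_n \varepsilon_n$, then $D(\theta, \theta_0) > M_n \varepsilon_n / C_3$, and the same lemma gives $\Prb^\theta(E_n) \leq C e^{-M_n^2 n \varepsilon_n^2 / C}$.
By Fubini's theorem, the expected posterior mass of these $\theta$ is at most
\begin{equation*}
2/M_n + \Prb^{\theta_0}(E_n^c) + C \exp\{ (1 + M_n - M_n^2 / C)\, n \varepsilon_n^2 \} \to 0.
\end{equation*}
The last claim follows from \eqref{supnorm}.
\end{proof}

For $\alpha \in (0, 1/2)$, use Lemma \ref{concentration} to choose $t_\alpha$ so that
\begin{equation*}
\mathcal{C}_n := \{ \theta \in \Theta : \|\hat\mu_n - \mu^\theta\|_{\mathbb{H}} \leq t_\alpha n^{-1/2} \}
\end{equation*}
satisfies $\Prb^\theta(\theta \in \mathcal{C}_n) \geq 1 - \alpha$ for every $\theta \in \Theta$ and every $n$.
We measure the amount of jumping by $V_p(\theta) := \int_\Omega \int |z|^p\, \nu(x, dz)\,dx$.

\begin{thm}\label{testing}
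The following hold for all $n \geq 1$, with constants that do not depend on $n$.
\begin{enumerate}
\item If $\theta_0 \in \Theta_\kappa$ is alias-free, then with $\Prb^{\theta_0}$-probability at least $1 - \alpha$ the set $\mathcal{C}_n$ contains $\theta_0$ and has $\rho$-diameter at most $C n^{-1/2}$.
\item Let $\mathcal{N} \subset \Theta_0$ be a compact set of diffusions satisfying (R1), such as the set of all reversible diffusions in $\Theta_0$.
The test that rejects when $\mathcal{C}_n \cap \mathcal{N} = \emptyset$ has level $\alpha$ on $\mathcal{N}$, and power at least $1 - \alpha$ at every $\theta \in \Theta$ with $V_4(\theta) \geq C n^{-1/2}$.
If $\theta$ and all members of $\mathcal{N}$ share one diffusion matrix, then $V_4$ may be replaced by $V_2$.
\item For every $\theta_0 \in \Theta_0$ there are $\varepsilon > 0$ and $\theta_n \in \Theta$, with the same $b$ and $a$ as $\theta_0$ and $V_2(\theta_n) = V_4(\theta_n) = \varepsilon n^{-1/2}$, such that no test has level $\alpha$ at $\theta_0$ and power $1 - \alpha$ at $\theta_n$.
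This remains true for tests that use the unreduced observations $X_\delta, \ldots, X_{n\delta}$.
\end{enumerate}
\end{thm}

\begin{proof}
Any two members of $\mathcal{C}_n$ are within $2 t_\alpha n^{-1/2}$ in $D$, so part 1 follows from Theorem \ref{stability}.

In part 2 the level is immediate from coverage.
Apply Theorem \ref{stability} with $\kappa = 0$, and cover $\mathcal{N}$ by finitely many of the neighbourhoods it provides.
The choice $G(x, z) = |z|^4$ gives $V_4(\theta) \leq C D(\theta, \vartheta)$ for all $\theta \in \Theta$ and $\vartheta \in \mathcal{N}$.
When the diffusion matrices agree, $G(x, z) = |z|^2$ gives the same bound for $V_2$.
So if $\theta \in \mathcal{C}_n$ and the relevant moment exceeds $2 C t_\alpha n^{-1/2}$, then $\mathcal{C}_n$ misses $\mathcal{N}$.
The reversible diffusions form a compact set because symmetry of $L^\vartheta$ in $L^2(\pi^\vartheta)$ is preserved under limits.

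For part 3, let $v$ be the first coordinate vector, and add to $\theta_0$ jumps of $\pm v$, each at rate $\lambda/2$, where $\lambda := \varepsilon n^{-1/2}$.
Since $v$ is a period of the coefficients, the new process is the old one plus an independent compound Poisson process.
Let $Q_x$ and $Q_x'$ be the laws of $X_\delta$ on $\R^d$, started from $x$, without and with the jumps.
Then $Q_x'$ is within $C \lambda^2$ in total variation of
\begin{equation*}
(1 - \beta) Q_x + \tfrac12 \beta (Q_{x+v} + Q_{x-v}), \qquad \beta := \lambda \delta e^{-\lambda \delta}.
\end{equation*}
The generator of $\theta_0$ has the form $\Delta + Z$ for a periodic Riemannian metric and a periodic vector field $Z$, so $\operatorname{Ric} - \nabla Z$ is bounded below.
Wang's Harnack inequality \citep[Theorem 2.3.3]{Wang} therefore gives $(\int f\,dQ_{x \pm v})^2 \leq C \int f^2\,dQ_x$, uniformly in $x$ and in bounded $f \geq 0$.
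Equivalently, $dQ_{x \pm v}/dQ_x$ is bounded in $L^2(Q_x)$.
It follows that the squared Hellinger distance between $Q_x$ and $Q_x'$ is at most $C \lambda^2$.
The laws of the $n$ observations thus have Hellinger affinity at least $(1 - C \lambda^2)^n \geq 1 - C \varepsilon^2$.
For small $\varepsilon$ their total variation distance is below $1 - 2\alpha$, as required.
\end{proof}

\section{Example priors}\label{prior}

Like \citet{KSJ}, we build priors from wavelet series and a Dirichlet process.
They bound the Kullback--Leibler divergence by a Girsanov formula.
That is unavailable here, because changing $a$ or a jump size makes the laws of paths singular.
We compare transition densities directly instead.

Let $\{\psi_{j,i}\}$ be a periodised, compactly supported, orthonormal wavelet basis of class $C^m$ on $\R^d / \Z^d$, with the constant function included in level $j = 0$.
For $\beta > m$ and $R > 0$, consider the random function
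\begin{equation}\label{wavelet}
\sum_{j \geq 0} \sum_i 2^{-j(\beta + d/2)}\, U_{j,i}\, \psi_{j,i},
\end{equation}
where the $U_{j,i}$ are independent and uniform on $[-R, R]$.
A draw from $\Pi$ is generated as follows.
\begin{enumerate}
\item Sample the entries of $b$ and of the symmetric matrix $a$ independently from \eqref{wavelet}.
\item Sample independent pairs $(\lambda_w, c_w)$, $w = 1, 2, \ldots$, in the same way, each conditioned on \eqref{A2}.
\item Sample a standard exponential variable $T_0$, and then $T_w$ uniformly on $(0, T_{w-1})$ for $w \geq 1$. Set $M(\{w\}) := T_{w-1} - T_w$.
\item Condition on \eqref{A1} and \eqref{A3}.
\end{enumerate}
Steps 2 and 3 are the stick-breaking construction of a Dirichlet process, multiplied by a random total mass.
Every draw has infinitely many types of jump, so the prior gives no mass to $\Theta_\kappa$.

\begin{cor}
Let $\theta_0 \in \Theta_\kappa$ be alias-free and satisfy the inequalities in \eqref{A1}--\eqref{A3} strictly.
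Suppose that each of its coefficient functions has an expansion \eqref{wavelet} with $|U_{j,i}| \leq R$.
Then the conclusion of Theorem \ref{contraction} holds for this prior with
\begin{equation*}
\varepsilon_n = \Big( \frac{\log n}{n} \Big)^{(\beta - 2)/(2\beta - 4 + d)}.
\end{equation*}
\end{cor}

\begin{proof}
For small $\varepsilon > 0$, let $J$ be the least integer with $2^{-J(\beta - 2)} \leq \varepsilon$.
Consider the event that the variables $U_{j,i}$ with $j \leq J$ belonging to $b$, $a$ and $(\lambda_w, c_w)_{w \leq \kappa}$ are within $\varepsilon$ of their true values, and that $0 < T_w - (\kappa - w) < \varepsilon$ for $0 \leq w \leq \kappa$.
On this event those functions are within $C \varepsilon$ of the truth in $C^2$, and within $o(1)$ in $C^m$.
The first $\kappa$ marks have mass within $\varepsilon$ of one, and the others have total mass at most $\varepsilon$.
The constraints \eqref{A1}--\eqref{A3} are then met, so conditioning can only increase the probability of the event.
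That probability is at least
\begin{equation*}
(\varepsilon / C)^{C 2^{Jd}} \geq \exp\{ - C \varepsilon^{-d/(\beta - 2)} \log(1/\varepsilon) \}.
\end{equation*}

On the same event, $A := L^\theta - L^{\theta_0}$ satisfies $\|A f\|_\infty + \|A^* f\|_\infty \leq C \varepsilon \|f\|_{C^2}$.
Here we use that the adjoint of $f \mapsto \lambda_w\, f \circ \gamma_w$ is $f \mapsto (\lambda_w f / \det \nabla \gamma_w) \circ \gamma_w^{-1}$.
By Duhamel's formula,
\begin{equation*}
p_\delta^\theta(x, y) - p_\delta^{\theta_0}(x, y) = \int_0^\delta \big\langle p_t^\theta(x, \cdot),\, A\, p_{\delta - t}^{\theta_0}(\cdot, y) \big\rangle_0\,dt.
\end{equation*}
By Proposition \ref{regularity}, both densities in the integrand are bounded in $L^1$, and the one with the larger time is bounded in $C^2$.
Letting $A$ or $A^*$ act on that one gives $\|p_\delta^\theta - p_\delta^{\theta_0}\|_\infty \leq C \varepsilon$.
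Since $p_\delta^\theta \geq C^{-1}$, the $\chi^2$-divergence, and hence $\KL(\theta_0, \theta)$, is at most $C \varepsilon^2$.
Thus \eqref{mass} holds for a constant multiple of the stated $\varepsilon_n$.
\end{proof}

\section{Discussion}\label{discussion}

At a fixed sampling interval, the difficulty of inferring a jump diffusion depends sharply on the true L\'evy measure.
A density can be perturbed by rapid oscillations that the Brownian component erases, as in Remark \ref{illposed}.
A measure with finitely many atoms cannot, because it must remain positive.
Theorem \ref{stability} shows that at alias-free points this alone restores the parametric rate in a weak metric, even though the diffusion matrix and the small jumps are unknown.
The posterior benefits without being told that the truth is sparse.

Several restrictions remain.
Periodicity gives a discrete spectrum with complete eigenfunctions, and we have not treated the Lipschitz, inward-pointing drifts of \citet{KSJ}, so our results do not contain theirs.
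The smoothness requirement $m \geq 5s$ was chosen for convenience.
We do not claim that the posterior rate of Section \ref{prior} or the exponent in \eqref{supnorm} is optimal.

We also do not know whether the conditions of Definition \ref{aliasfree} are necessary.
Condition (R2) enters only through Lemma \ref{identification}.
Without it, \eqref{absorb} still proves the inequality of Theorem \ref{stability} for $\theta$ in a $\rho$-neighbourhood of $\theta_0$.
Removing it would give the global result for additive jumps of arbitrary intensity under a constant diffusion matrix.

Finally, our constants come from compactness, and we have not addressed computation.
The proof does suggest a simple diagnostic: fit a process with finitely many types of jump, construct the nonnegative function of Lemma \ref{certificate} from its leading eigenfunctions, and check the resulting moment condition against the data.

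\begin{thebibliography}{99}

\bibitem[A\"it-Sahalia(2002)]{AS}
Y.~A\"it-Sahalia. Telling from discrete data whether the underlying continuous-time model is a diffusion. \emph{J. Finance}, 57:2075--2112, 2002.

\bibitem[A\"it-Sahalia and Jacod(2009)]{ASJ}
Y.~A\"it-Sahalia and J.~Jacod. Testing for jumps in a discretely observed process. \emph{Ann. Statist.}, 37:184--222, 2009.

\bibitem[Alberti et~al.(2024)]{ABJN}
G.~S. Alberti, D.~Barnes, A.~Jambhale, and R.~Nickl. On low frequency inference for diffusions without the hot spots conjecture. arXiv:2410.19393, 2024.

\bibitem[Amir(1965)]{Amir}
D.~Amir. On isomorphisms of continuous function spaces. \emph{Israel J. Math.}, 3:205--210, 1965.

\bibitem[Cambern(1967)]{Cambern}
M.~Cambern. On isomorphisms with small bound. \emph{Proc. Amer. Math. Soc.}, 18:1062--1066, 1967.

\bibitem[Chen and Song(2013)]{CS}
B.~Chen and Z.~Song. Testing whether the underlying continuous-time process follows a diffusion: an infinitesimal operator-based approach. \emph{J. Econometrics}, 173:83--107, 2013.

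\bibitem[de~Castro and Gamboa(2012)]{dCG}
Y.~de~Castro and F.~Gamboa. Exact reconstruction using Beurling minimal extrapolation. \emph{J. Math. Anal. Appl.}, 395:336--354, 2012.

\bibitem[Dress(1969)]{Dress}
A.~Dress. Newman's theorems on transformation groups. \emph{Topology}, 8:203--207, 1969.

\bibitem[Ethier and Kurtz(1986)]{EK}
S.~N. Ethier and T.~G. Kurtz. \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.

\bibitem[Ghosal et~al.(2000)]{GGV}
S.~Ghosal, J.~K. Ghosh, and A.~W. van~der Vaart. Convergence rates of posterior distributions. \emph{Ann. Statist.}, 28:500--531, 2000.

\bibitem[Gin\'e and Nickl(2011)]{GN}
E.~Gin\'e and R.~Nickl. Rates of contraction for posterior distributions in $L^r$-metrics, $1 \leq r \leq \infty$. \emph{Ann. Statist.}, 39:2883--2911, 2011.

\bibitem[Gobet et~al.(2004)]{GHR}
E.~Gobet, M.~Hoffmann, and M.~Rei{\ss}. Nonparametric estimation of scalar diffusions based on low frequency data. \emph{Ann. Statist.}, 32:2223--2253, 2004.

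\bibitem[Gohberg and Krein(1969)]{GK}
I.~C. Gohberg and M.~G. Krein. \emph{Introduction to the Theory of Linear Nonselfadjoint Operators}. American Mathematical Society, 1969.

\bibitem[Gugushvili and Spreij(2014)]{GS}
S.~Gugushvili and P.~Spreij. Nonparametric Bayesian drift estimation for multidimensional stochastic differential equations. \emph{Lith. Math. J.}, 54:127--141, 2014.

\bibitem[Kergin(1980)]{Kergin}
P.~Kergin. A natural interpolation of $C^K$ functions. \emph{J. Approx. Theory}, 29:278--293, 1980.

\bibitem[Koskela et~al.(2019)]{KSJ}
J.~Koskela, D.~Span\`o, and P.~A. Jenkins. Consistency of Bayesian nonparametric inference for discretely observed jump diffusions. \emph{Bernoulli}, 25:2183--2205, 2019. arXiv:1506.04709.

\bibitem[Micchelli(1980)]{Micchelli}
C.~A. Micchelli. A constructive approach to Kergin interpolation in $\R^k$: multivariate B-splines and Lagrange interpolation. \emph{Rocky Mountain J. Math.}, 10:485--497, 1980.

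\bibitem[Nash(1958)]{Nash}
J.~Nash. Continuity of solutions of parabolic and elliptic equations. \emph{Amer. J. Math.}, 80:931--954, 1958.

\bibitem[Neumann and Rei{\ss}(2009)]{NR}
M.~H. Neumann and M.~Rei{\ss}. Nonparametric estimation for L\'evy processes from low-frequency observations. \emph{Bernoulli}, 15:223--248, 2009.

\bibitem[Newman(1931)]{Newman}
M.~H.~A. Newman. A theorem on periodic transformations of spaces. \emph{Quart. J. Math.}, 2:1--8, 1931.

\bibitem[Nickl(2024)]{Nickl}
R.~Nickl. Consistent inference for diffusions from low frequency measurements. \emph{Ann. Statist.}, 52:519--549, 2024.

\bibitem[Nickl and S\"ohl(2017)]{NS}
R.~Nickl and J.~S\"ohl. Nonparametric Bayesian posterior contraction rates for discretely observed scalar diffusions. \emph{Ann. Statist.}, 45:1664--1693, 2017.

\bibitem[Phillips(1973)]{Phillips}
P.~C.~B. Phillips. The problem of identification in finite parameter continuous time models. \emph{J. Econometrics}, 1:351--362, 1973.

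\bibitem[Pinelis(1994)]{Pinelis}
I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22:1679--1706, 1994.

\bibitem[Rei{\ss}(2013)]{Reiss}
M.~Rei{\ss}. Testing the characteristics of a L\'evy process. \emph{Stochastic Process. Appl.}, 123:2808--2828, 2013.

\bibitem[Schiebinger et~al.(2018)]{SRR}
G.~Schiebinger, E.~Robeva, and B.~Recht. Superresolution without separation. \emph{Inf. Inference}, 7:1--30, 2018.

\bibitem[Tanabe(1979)]{Tanabe}
H.~Tanabe. \emph{Equations of Evolution}. Pitman, 1979.

\bibitem[van~der Meulen and van Zanten(2013)]{MZ}
F.~van~der Meulen and H.~van Zanten. Consistent nonparametric Bayesian inference for discretely observed scalar diffusions. \emph{Bernoulli}, 19:44--63, 2013.

\bibitem[Wang(2014)]{Wang}
F.-Y. Wang. \emph{Analysis for Diffusion Processes on Riemannian Manifolds}. World Scientific, 2014.

\end{thebibliography}

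\end{document}
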